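# On the Scalability of Peer-to-Peer Queues: Mean Total Backlog Is Nonincreasing in System Size for Totally Positive and Poisson Cluster Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peer-to-peer (P2P) network gains capacity as it gains demand. Merge $n$ independent copies of a queue by adding their arrivals and their service capacities. It is classical that the mean backlog per copy does not increase with $n$. We prove that the *total* backlog does not increase with $n$, in the increasing convex order, under the following assumptions. Arrivals and capacity are independent, and each is a finite sum of independent stationary streams that are Poisson cluster streams or are driven by a totally positive (MTP₂) rate. The fraction of work lost at a buffer of fixed total size is then also nonincreasing in $n$. In stable systems, so is $n$ times the mean first-come, first-served delay of work. For the Markovian P2P queue of Zhang, Lee, Ye and Hu, this proves that the mean queue length moves monotonically between their two bounds. We also identify the exact weight in their Pollaczek-Khinchine (P-K) formula.

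## I. Introduction

The appeal of P2P systems is that they scale: a larger swarm generates more jobs, but it also brings more servers. In the basic queueing model [1], [2], jobs and servers arrive in Poisson streams of rates $\lambda_c$ and $\lambda_s$. Each server stays for an exponential time of mean $1/\mu_s$, and $j$ servers complete jobs at rate $j\mu_c$. Put
$$r=\mu_c/\mu_s,\qquad \rho_s=\lambda_s/\mu_s,\qquad \bar\mu=\lambda_s r,\qquad \rho=\lambda_c/\bar\mu<1 .$$
Li et al. [2] conjectured that the mean queue length $L$ lies between
$$L_1=\frac{\lambda_c}{\bar\mu-\lambda_c}\qquad\text{and}\qquad L_2=(1+r)L_1 .$$

Zhang, Lee, Ye and Hu [3] obtained these bounds from a stronger principle: for fixed $\lambda_c$, $\lambda_s$ and $r$, the value of $L$ increases with $\mu_c$. They supported the principle by a Taylor approximation and an analogy with the M/G/1 queue, which do not amount to a proof.

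A change of time unit shows what the principle means. Dividing $\mu_c$ and $\mu_s$ by $k$ is equivalent to multiplying $\lambda_c$ and $\lambda_s$ by $k$. The principle therefore says that a swarm a hundred times larger, at the same load, holds on average no more jobs *in total*. We prove this as a case of a general theorem on economies of scale.

### A. Previous work

The benefit of pooling is classical [4]. If $W_n$ is the backlog of $n$ merged copies, convexity shows that $E[W_n]/n$ is nonincreasing. No such statement holds for $E[W_n]$ without further assumptions. It is constant for the M/G/1 queue and can increase for periodic arrivals.

For bursty traffic, Anick, Mitra and Sondhi [5] solved the fluid queue with $n$ Markov on–off sources. Botvich and Duffield [6] found economies of scale in the large deviation exponent as $n\to\infty$, and Cao and Ramanan [7] proved a Poisson limit for overflow probabilities. We know of no earlier proof of monotonicity at every $n$, even for the model of [5].

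The closest ordering result is that of Koole and Liu [8], who compare $N$ on–off sources with $MN$ sources of the same total intensity. Vanichpun and Makowski [9] compare a correlated source with its independent version. Rolski [10] proved that a constant arrival rate is best. Faster modulation helps in monotone Markov environments [11], [12], although not in all environments [13].

Comparisons of that kind do not yield the principle of [3]. Along its path the service rate has covariance $\bar\mu\mu_c e^{-\mu_s|t|}$, and any two of these curves cross. The rate processes are therefore incomparable in the supermodular and directionally convex orders. The fluctuations become smaller but also slower, and these two effects compete.

### B. Our approach and contribution

We regard the merged system as $n$ independent sources that share one clock, each running at speed $1/n$. We then show that equal sharing is the best way to divide the clock. The results are the following.

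1. For Poisson cluster streams and totally positive streams, exchanging the speeds of two copies at a suitable instant cannot increase any expected cost in a natural submodular class. Repeated exchanges equalize the speeds (Theorem 1).
2. When arrivals and capacity are independent and built from such streams, total backlog, scaled delay and loss fraction are monotone in the system size (Theorem 2).
3. For P2P queues with general server rates and lifetimes, and job sizes of finite variance, the mean backlog moves monotonically from a batch-service value to the P-K value. This includes the principle of [3] (Theorem 3).
4. For identical servers with exponential lifetimes, we derive an exact P-K formula in terms of the probability that a server never idles (Theorem 4).

Several tools are borrowed. Our cost class is the continuous form of multimodularity [14] or L-convexity [15], and it also underlies Gaussian comparisons of Sudakov–Fernique type [16]. Conditioning on the unordered pair of two copies goes back to path switching [17] and duplicate variables [18]. Lemma 3 uses sequential conditioning, as in [19].

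Section II sets up the model. Section III proves the monotonicity theorems, Section IV gives the P-K formula, and Section V concludes.

## II. Stream Model of P2P Networks

### A. System description

A *stream* $X$ is a stationary nonnegative random measure on $\mathbb R$ with finite mean rate $\bar x$. Write $X(t)=X(0,t]$ for $t\ge0$ and $X(t)=-X(t,0]$ for $t<0$. Then
$$E|X(t)-X(s)|=\bar x\,|t-s|. \tag{1}$$

A queue consists of independent streams $A$ and $C$, the arriving work and the offered capacity, with $\bar a>0$. We study three quantities.

- The *backlog* is $W=\sup_{s\le0}\{A(s,0]-C(s,0]\}$. The queue is *stable* if $W<\infty$ almost surely.
- The *delay* $D$ in a stable queue is the time that a typical unit of work spends in the system under first-come, first-served service.
- The *loss fraction* is $\beta=\lim_{T\to\infty}E[U(T)]/(\bar aT)$. Here $U(T)$ is the work that overflows during $(0,T]$ from an initially empty buffer of size $B>0$.

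When $A$ and $C$ count arrivals and potential completions and $B$ is an integer, these are the queue length, the sojourn time and the blocking probability.

Let $X_1,X_2,\dots$ be independent copies of $X$, and put
$$X^{(n)}=X_1+\dots+X_n,\qquad \hat X^{(n)}(t)=X^{(n)}(t/n).$$
The system of size $n$ is $(A^{(n)},C^{(n)})$, with performance measures $W_n,D_n,\beta_n$. The buffer size $B$ does not depend on $n$. The slowed system $(\hat A^{(n)},\hat C^{(n)})$ has performance measures $W_n,\ nD_n,\ \beta_n$.

For nonnegative variables, $Y\le_{\rm icx}Y'$ means that $E(Y-y)^+\le E(Y'-y)^+$ for all $y\ge0$. Infinite values are allowed.

### B. Bursty streams

A probability mass function $p$ on a product of ordered sets satisfies the *lattice condition* if
$$p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y). \tag{2}$$
We use two standard consequences. Under $p$, increasing functions are nonnegatively correlated, by the FKG inequality [20]. Also, $p(E\vee F)p(E\wedge F)\ge p(E)p(F)$ for all sets $E,F$ [21]. Hence (2) survives taking marginals and merging consecutive values of a coordinate.

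A process $V$ is *totally positive* (MTP₂) if the law of $(g(V(s_1)),\dots,g(V(s_m)))$ satisfies (2) for all times $s_i$ and every nondecreasing $g$ with finitely many values.

We consider two types of stream.

- **Type I.** $X(t)=J\big(\int_0^tV(s)\,ds\big)$, where $V\ge0$ is measurable, stationary, integrable and totally positive. The process $J$ is an independent, two-sided, nondecreasing Lévy process with finite mean. The choice $J(x)=x$ gives a *fluid* stream. A compound Poisson $J$ gives modulated arrivals with general job sizes.
- **Type II.** $X=\sum_iH_i(\cdot-T_i)$, where the $T_i$ form a homogeneous Poisson process. The clusters $H_i$ are i.i.d. nonnegative random measures with finite mean total mass, independent of the $T_i$.

A stream is *bursty* if it is a finite sum of independent streams of these types.

Type II includes compound Poisson input, stationary linear Hawkes processes, and the capacity of an M/G/∞ population of servers. For this type, $X^{(k)}$ is defined for every real $k>0$ by multiplying the Poisson rate by $k$. The stream $\hat X^{(k)}$ is then $X$ with every cluster stretched in time by the factor $k$.

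The next lemma supplies examples of Type I, including Markov and shifted Pareto on–off sources. Part (ii) is close to a criterion of Burton and Waymire [22].

**Lemma 1.** *The process $V$ is totally positive if it is either*

*(i) a nondecreasing function of a stationary nonexplosive birth–death process, or*

*(ii) a stationary alternating renewal on–off process whose periods have finite means and bounded log-convex densities on $(0,\infty)$.*

*Proof.* (i) Birth–death transition matrices have nonnegative $2\times2$ minors [17]. Each factor in a finite-dimensional mass function therefore satisfies (2), and so does the product.

(ii) Round the periods up to multiples of $\varepsilon$. Each of the two resulting mass functions $f(1),f(2),\dots$ is positive and log-convex. For small $\varepsilon$, we also have $f(1)\le1/2$ and $f(2)\ge f(1)^2$.

The stationary probability of a word $y\in\{0,1\}^M$, $M\ge3$, is proportional to the product over its runs $[i,j]$ of
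$$w[i,j]=\sum_{p,q}f(j-i+1+p+q),$$
with $f$ chosen according to the type of the run. Here $p$ ranges over all nonnegative integers if $i=1$ and is $0$ otherwise. The same rule applies to $q$ when $j=M$. Put $w=1$ on empty intervals and
$$c_{[i,j]}=\log\frac{w[i,j]\,w[i+1,j-1]}{w[i+1,j]\,w[i,j-1]} .$$
Then $\log w[i,j]$ is the sum of $c_I$ over the subintervals $I$ of $[i,j]$. Up to a constant, the log-probability of $y$ is therefore
$$\sum_I\Big(c_I^{\rm on}\prod_{i\in I}y_i+c_I^{\rm off}\prod_{i\in I}(1-y_i)\Big).$$

The products are supermodular, and they are affine when $|I|=1$. For $|I|=2$, the two inequalities on $f(1)$ give $c_I\ge0$. For $|I|=l+2\ge3$, we obtain $c_I\ge0$ by summing
$$f(l+2+p+q)f(l)\ge f(l+1+p)f(l+1+q).$$
Thus (2) holds. It passes to marginals, and then to the limit $\varepsilon\to0$ of the finite-dimensional laws. ∎

## III. System Size and Backlog

### A. An order for fluctuation

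A *cost* is a Lipschitz function $\Phi:\mathbb R^{m+1}\to\mathbb R$ such that
$$\Phi(x\vee y)+\Phi(x\wedge y)\le\Phi(x)+\Phi(y),\qquad \Phi(x+c\mathbf 1)=\Phi(x)\quad(c\in\mathbb R).$$
For integrable processes, write $X'\preceq X$ if
$$E\,\Phi(X'(t_0),\dots,X'(t_m))\le E\,\Phi(X(t_0),\dots,X(t_m))$$
for every grid $t_0<\dots<t_m$ and every cost $\Phi$.

Costs remain costs when arguments are identified, when the whole vector is negated, and when a fixed vector is added. The order is therefore preserved by deterministic time changes, by negation and by adding an independent process. It is also preserved by pointwise $L^1$ limits.

**Lemma 2.** *Let $(A,C)$ and $(A',C')$ be queues with $A'\preceq A$ and $C'\preceq C$. Then $W'\le_{\rm icx}W$ and $\beta'\le\beta$. If both queues are stable, then $D'\le_{\rm icx}D$.*

*Proof.* Put $Z=A-C$ and $Z'=A'-C'$, so that $Z'\preceq Z$. The costs $\pm(x_1-x_0)$ show that $\bar a'=\bar a$.

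*1. Backlog.* The minimum of the coordinates is supermodular. Hence, for $y\ge0$,
$$\Phi(x)=x_m-\min\{x_m,\ x_0+y,\dots,x_{m-1}+y\} \tag{3}$$
is a cost. Evaluate it on $Z$ along increasing grids that end at $0$ and become dense in $(-\infty,0]$. By right-continuity the values increase to $(W-y)^+$, and monotone convergence gives the claim.

*2. Delay.* Of the work present at time $0$, the amount still present at time $d>0$ is $(W-C(0,d])^+$. A unit arriving at $s\le0$ is counted exactly when its delay exceeds $d-s$. Campbell's formula [23] gives
$$\bar a\,E(D-d)^+=E(W-C(0,d])^+ .$$
The variable on the right is an increasing limit of the costs (3) with $y=0$, applied to $A(t\wedge0)-C(t)$ on grids with $t_{m-1}=0$ and $t_m=d$. This proves the comparison for $d>0$, and $d=0$ follows by a limit.

*3. Loss.* The buffer content is $Q=Z+I-U\in[0,B]$. The nondecreasing processes $I$ and $U$ grow only when $Q=0$ and $Q=B$, respectively. We claim that
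$$U(T)=\sup\sum_i\big[Z(t_i)-Z(s_i)-B\big], \tag{4}$$
where the supremum is over finite families of disjoint intervals $(s_i,t_i]\subset(0,T]$.

If $Z-B\le g\le Z$, each summand is at most $g(t_i)-g(s_i)$. Taking $g=U-I$ shows that the supremum is at most $U(T)$.

Conversely, consider the finitely many passages from an empty to a full buffer. Let $s_i$ be the last empty instant before the $i$th passage. Let $t_i$ be the last full instant before the buffer empties again or time $T$ is reached. Use left limits when these instants are not attained. On each such interval $I$ is constant, and together the intervals carry all the growth of $U$. This proves (4).

For a step path with values $x_0,\dots,x_m$, the same two arguments show that the supremum in (4) equals
$$\Phi(x)=\min\Big\{\sum_{j=1}^m(g_j-g_{j-1})^+:\ x_j-B\le g_j\le x_j\ \text{ for all } j\Big\}.$$
If $g,g'$ are feasible for $x,x'$, then $g\vee g'$ and $g\wedge g'$ are feasible for $x\vee x'$ and $x\wedge x'$. The objective is submodular, so $\Phi$ is submodular. By (4) it is also Lipschitz and invariant under adding constants, so it is a cost.

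On dyadic grids of $[0,T]$, its values increase to $U(T)$. Hence $E[U'(T)]\le E[U(T)]$. Finally, (4) makes $E[U(T)]$ superadditive, so the limits defining $\beta$ and $\beta'$ exist. ∎

### B. Influence of exchanging clocks

Suppose that one copy of a source runs fast and another runs slowly. If the fast copy has recently been the more active one, positive dependence makes it likely to remain so. Exchanging the speeds then tends to follow a surplus with a deficit, which should smooth the sum. The next two lemmas make this precise.

A function $G(x,y)$ of two vectors has *increasing differences* if $G(x,y)-G(x',y)$ is nondecreasing in $y$ whenever $x\ge x'$.

**Lemma 3.** *Let $\sigma=(\sigma_-,\sigma_+)$ be a finite random vector of signs. Suppose that its law satisfies (2) and is invariant under $\sigma\mapsto-\sigma$. If $G$ has increasing differences, then*
$$E\,G(\sigma_-,-\sigma_+)\le E\,G(\sigma_-,\sigma_+).$$

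*Proof.* The function $K(x,y)=G(x,y)-G(x,-y)$ also has increasing differences. Let $\sigma'$ share its first $j$ coordinates with $\sigma$ and be a conditionally independent copy given those coordinates. Put $e_j=E\,K(\sigma_-,\sigma'_+)$. By symmetry $e_0=0$, and the last $e_j$ equals $E\,K(\sigma_-,\sigma_+)$. It suffices to show that $e_{j+1}\ge e_j$.

Condition on the first $j$ coordinates, and let $q$ be the probability that the next one is $+1$. There is nothing to prove if $q\in\{0,1\}$. Otherwise, let $\nu_\pm$ be the conditional laws of $\sigma$ given its next coordinate as well.

Conditioning on coordinates preserves (2). By the FKG inequality, $\nu_+$ stochastically dominates $\nu_-$, so these laws have an ordered coupling. Take two independent such couplings, $\eta\ge\zeta$ and $\eta'\ge\zeta'$. The conditional contribution to $e_{j+1}-e_j$ is
$$q(1-q)\,E\big[K(\eta_-,\eta'_+)-K(\zeta_-,\eta'_+)-K(\eta_-,\zeta'_+)+K(\zeta_-,\zeta'_+)\big],$$
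which is nonnegative. ∎

**Lemma 4.** *Let $X$ be a fluid stream of Type I or a stream of Type II. Let $u,v$ be nondecreasing functions on $[0,T]$, and let $\tau\in[0,T]$ satisfy*
$$(u-v)(s)\le(u-v)(\tau)\le(u-v)(t)\qquad\text{whenever } s\le\tau\le t. \tag{5}$$
*Let $u^*,v^*$ agree with $u,v$ up to $\tau$ and have their increments exchanged after $\tau$. Then, on $[0,T]$,*
$$X_1\circ u^*+X_2\circ v^*\preceq X_1\circ u+X_2\circ v .$$

*Proof.* Costs depend only on increments, and the two copies are independent and stationary. We may therefore assume that $u(\tau)=v(\tau)=0$. By (5), $u\le v\le0$ before $\tau$ and $0\le v\le u$ after it.

Put $\Sigma=X_1+X_2$ and $\Delta=X_1-X_2$. Writing $u=u(t)$ and $v=v(t)$, we have
$$X_1(u)+X_2(v)=\frac{\Sigma(u)+\Sigma(v)}2+
\begin{cases}-\tfrac12\Delta(u,v],&t\le\tau,\\[2pt] +\tfrac12\Delta(v,u],&t>\tau.\end{cases} \tag{6}$$
The exchange changes only the sign of the last term for $t>\tau$.

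Suppose that we can condition in such a way that $\Sigma$ is fixed and
$$\Delta=\sum_{j=1}^N\sigma_jh_j. \tag{7}$$
Here the $h_j$ are to be fixed nonnegative measures, each carried by $(-\infty,0]$ or by $(0,\infty)$, and $\sigma$ is to satisfy the hypotheses of Lemma 3. Split $\sigma$ into $\sigma_-$ and $\sigma_+$ according to the half-line.

In (6), the values before $\tau$ are then nonincreasing functions of $\sigma_-$. The values after $\tau$ are nondecreasing functions of $\sigma_+$. A submodular function of these values has increasing differences in $(\sigma_-,\sigma_+)$, so Lemma 3 gives the result. It remains to obtain (7) for approximations that converge to $X$ pointwise in $L^1$.

*1. Type I.* Replace $V$ by $g(V(j\varepsilon))$ on each cell $(j\varepsilon,(j+1)\varepsilon]$ with $|j|\le\varepsilon^{-2}$, and by $0$ elsewhere. Choose $g\ge0$ nondecreasing and finitely valued, with $E|g(V(0))-V(0)|\le\varepsilon$. These approximations converge because a measurable, stationary, integrable process is $L^1$-continuous.

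Let $y,y'$ be the vectors of cell rates of the two copies, with common mass function $p$. Condition on $y\vee y'$ and $y\wedge y'$, which fixes $\Sigma$. For each cell with $y_j\ne y'_j$, let $\sigma_j$ be the sign of $y_j-y'_j$. Let $h_j$ be $|y_j-y'_j|$ times Lebesgue measure on that cell. Then (7) holds.

Moreover, $y=y(\sigma)$ and $y'=y(-\sigma)$ for a map $y(\cdot)$ that preserves $\vee$ and $\wedge$. The conditional mass function of $\sigma$ is proportional to
$$p(y(\sigma))\,p(y(-\sigma)).$$
This is symmetric, and both factors satisfy (2).

*2. Type II.* Keep only the clusters with $|T_i|\le1/\varepsilon$, and condition on the union of the two families of clusters. Each cluster belongs to the first or second copy according to an independent fair sign. Cut each cluster at $0$ and give its sign to both pieces. This gives (7), with $\sigma$ uniform on the sublattice where paired coordinates agree. That law is symmetric and satisfies (2). ∎

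### C. Monotonicity in system size

Condition (5) is restrictive, since it concerns the whole past and future of the clocks. Nevertheless, exchanges made from left to right can fold two unequal clocks into nearly equal ones.

**Theorem 1.** *Let $X$ be bursty, and let $w_1,\dots,w_n\ge0$ have sum $1$. Then*
$$\hat X^{(n)}\preceq\sum_{i=1}^nX_i(w_i\,\cdot). \tag{8}$$
*In particular, $\hat X^{(n+1)}\preceq\hat X^{(n)}$. If $X$ is of Type II, then $\hat X^{(k')}\preceq\hat X^{(k)}$ for all real $0<k\le k'$.*

*Proof.* In the first two steps, $X$ is as in Lemma 4.

*1. Two speeds.* Let $w_1>w_2$, $\delta=w_1-w_2$ and $\bar w=(w_1+w_2)/2$. By stationarity, we may take the grid in an interval $[0,T]$. Start from $u(t)=w_1t$ and $v(t)=w_2t$, and exchange successively at the times $\varepsilon,2\varepsilon,3\varepsilon,\dots$ in this interval.

Just before the $j$th exchange, $u-v$ lies in $[0,\delta\varepsilon]$ throughout $[0,j\varepsilon]$. For odd $j$, it equals $\delta\varepsilon$ at time $j\varepsilon$ and increases afterwards, so (5) holds. For even $j$, it equals $0$ at that time and decreases afterwards, so (5) holds with the copies interchanged. By Lemma 4, no exchange increases an expected cost.

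The sum $u+v$ never changes, so both final clocks lie within $\delta\varepsilon/2$ of $\bar wt$. Letting $\varepsilon\to0$ and using (1), we obtain
$$X_1(\bar w\,\cdot)+X_2(\bar w\,\cdot)\preceq X_1(w_1\,\cdot)+X_2(w_2\,\cdot). \tag{9}$$

*2. Many speeds.* Fix a cost and a grid. Let $F(w)$ be the expected cost of the right side of (8). By (1), $F$ is continuous on the simplex. Among its minimizers, choose one of least Euclidean norm. If two of its coordinates differed, averaging them would give, by (9), a minimizer of smaller norm. Hence the uniform vector is a minimizer, which is (8).

*3. General bursty streams.* Let $X=J\circ\Lambda$ with $\Lambda$ fluid of Type I. Given the $\Lambda_i$, the processes
$$\sum_iJ_i(\Lambda_i(w_it))\qquad\text{and}\qquad J\Big(\sum_i\Lambda_i(w_it)\Big)$$
have independent increments with the same laws.

If $\Phi$ is a cost, so is $x\mapsto E\,\Phi(J(x_0),\dots,J(x_m))$. Submodularity holds because $J$ is nondecreasing. Invariance and the Lipschitz property hold because $J$ has stationary integrable increments. Thus (8) passes from $\Lambda$ to $X$. It passes to independent sums by replacing one summand at a time.

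*4. Consequences.* Apply (8) with $n+1$ copies and $w=(1/n,\dots,1/n,0)$ to obtain $\hat X^{(n+1)}\preceq\hat X^{(n)}$.

For Type II, suppose first that $k=n\kappa$ and $k'=n'\kappa$ with integers $n\le n'$. Apply the integer result to $X^{(\kappa)}$ and divide time by $\kappa$. The general case follows by approximation. Indeed, $X^{(k+\eta)}$ can be built as $X^{(k)}$ plus an independent stream of mean rate $\eta\bar x$, so $\hat X^{(k)}(t)$ is $L^1$-continuous in $k$. ∎

We can now state the main result.

**Theorem 2.** *Let $A$ and $C$ be independent bursty streams. For every $n\ge1$ and every buffer size $B>0$,*
$$W_{n+1}\le_{\rm icx}W_n,\qquad \beta_{n+1}\le\beta_n .$$
*If both systems are stable, then also*
$$(n+1)D_{n+1}\le_{\rm icx}nD_n .$$
*If $A$ and $C$ are of Type II, the same comparisons hold between any two real sizes $0<k\le k'$.*

*Proof.* Apply Theorem 1 to $A$ and to $C$, and apply Lemma 2 to the slowed systems. ∎

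By Lemma 1, the theorem covers the multiplexer of [5]. It also covers closed swarms of $n$ peers with Markov or shifted Pareto online and offline periods of finite mean, fed by independent Poisson jobs at a rate proportional to $n$.

Total positivity cannot be replaced by positive correlation. Let work arrive at constant rate $1$. With probability $1/2$, let the capacity rate be the constant $1+\varepsilon$. Otherwise, let it be a symmetric Markov chain on $\{0,4\}$. This rate is stationary and reversible, though not ergodic, and its covariance is positive and decreasing.

Let $m\in(0,\infty)$ be the mean backlog with one on–off server. Let $m'>0$ be that of two such systems merged. Then $E[W_1]=m/2$, whereas monotone convergence gives $E[W_2]\to m/2+m'/4$ as $\varepsilon\downarrow0$. Thus $E[W_2]>E[W_1]$ for small $\varepsilon$.

### D. Backlog bounds for P2P networks

Let jobs arrive at Poisson rate $\lambda_c$, with i.i.d. sizes $S$ such that $E[S]=1$ and $E[S^2]<\infty$. Let servers arrive independently at Poisson rate $\lambda_s$. Each works at a rate $R$ for a lifetime $\ell$, and the pairs $(R,\ell)$ are i.i.d. with an arbitrary joint law. Put $\xi=R\ell$, and assume that
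$$\lambda_c<\bar\mu=\lambda_sE[\xi]<\infty .$$

In the slowed system of size $k$, the job stream is unchanged and each server has parameters $(R/k,k\ell)$. Let $C^0$ be the capacity obtained when every server delivers its whole amount $\xi$ on arrival, and let $W_0$ be the corresponding backlog.

**Theorem 3.** *The backlog $W_k$ is nonincreasing in $k>0$ in the increasing convex order, and*
$$\lim_{k\to0}E[W_k]=E[W_0]<\infty,\qquad \lim_{k\to\infty}E[W_k]=\frac{\lambda_cE[S^2]}{2(\bar\mu-\lambda_c)} .$$
*In the Markovian model with fixed $\lambda_c,\lambda_s,r$, the number of jobs is nondecreasing in $\mu_c$ in the same order. Its mean tends to $L_1$ as $\mu_c\to0$ and to $L_2$ as $\mu_c\to\infty$.*

The endpoint inequalities alone can be derived from Jensen's inequality, in the spirit of [10]. The main point is the monotonicity between them.

*Proof.* Both streams are of Type II, so Theorem 2 gives the monotonicity.

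*1. Small swarms.* Using the same servers in both streams, we have
$$E|\hat C^{(k)}(t)-C^0(t)|\le\lambda_sE\big[\xi\min(k\ell,2|t|)\big]\to0\qquad(k\to0).$$
Theorem 1 then gives $\hat C^{(k)}\preceq C^0$ for every $k$, so $E[W_k]\le E[W_0]$.

The variable $W_0$ is the maximum of a random walk with negative drift whose positive steps have a finite second moment. Hence $E[W_0]<\infty$ [24]. Restricting the supremum to a finite grid, and then refining the grid, gives $\liminf_{k\to0}E[W_k]\ge E[W_0]$.

*2. Large swarms.* By the law of large numbers, the rate of $\hat C^{(k)}$ at a fixed time tends to $\bar\mu$ in $L^1$ as $k\to\infty$. The backlog supremum restricted to $s\in[-T,0]$ therefore converges in mean to its constant-rate counterpart.

The remainder is at most the positive part of the supremum over $s\le-T$. This is an increasing limit of costs (3), so its mean is at most the corresponding mean for $C^0$. That mean tends to $0$ as $T\to\infty$, by negative drift and domination by $W_0$. Thus $E[W_k]$ tends to the M/G/1 value.

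*3. The Markovian model.* The number of jobs is the backlog of the streams of arrivals and potential completions. Both are of Type II, since the potential completions of one server form a cluster. Theorem 2 again gives the monotonicity. By memorylessness, $L$ equals the mean backlog of work with exponential $S$, so Step 2 gives $L_1$.

For $W_0$, the upward and downward jumps are exponential with means $1$ and $r$. The exponential martingale and the memoryless overshoot give $P(W_0>x)=(1-\gamma)e^{-\gamma x}$, where
$$\frac{\lambda_c}{1-\gamma}=\frac{\bar\mu}{1+r\gamma},\qquad\text{that is,}\qquad\gamma=\frac{\bar\mu-\lambda_c}{\bar\mu+r\lambda_c}.$$
Hence $E[W_0]=(1-\gamma)/\gamma=L_2$. ∎

## IV. An Exact P-K Formula of Mean Queue Length

Zhang et al. [3] write $L=(1+r\alpha)L_1$ and approximate the weight $\alpha$ by
$$\hat\alpha=\frac{P(n_s\le\rho\rho_s)}{P(n_s\le\rho_s)},$$
where the number of servers $n_s$ is Poisson with mean $\rho_s$. We now identify the true weight.

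### A. Mean queue length formula

**Theorem 4.** *In the setting of Section III-D, let $R=\mu_c$ and let $\ell$ be exponential with rate $\mu_s$. Let $\pi$ be the probability that the system stays nonempty throughout the lifetime of a typical server. Then*
$$E[W]=\frac{\tfrac12\lambda_cE[S^2]+\bar\mu r\pi}{\bar\mu-\lambda_c}. \tag{10}$$
*For exponential job sizes, $\alpha=\pi/\rho$.*

*Proof.* Let $\mu(t)$ be the total service rate. The change of $W(t)^2$ over a unit interval is the sum of the jumps $2W(t-)S+S^2$, minus $2\int\mu(t)W(t)\,dt$. The jump sum is integrable by Theorem 3. A difference of identically distributed variables whose positive part is integrable has mean zero. Therefore
$$E[\mu(0)W]=\lambda_cE[W]+\tfrac12\lambda_cE[S^2]. \tag{11}$$

Let $f(x)$ be the backlog at time $0$ when one extra server works during $[-x,0]$:
$$f(x)=\max_{t\ge0}\{A[-t,0]-C[-t,0]-\mu_c\min(t,x)\}.$$
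The maximum is attained, since the path is upper semicontinuous and tends to $-\infty$. The Mecke formula [25] for the Poisson process of servers gives
$$E[\mu(0)W]=\mu_c\lambda_s\int_0^\infty e^{-\mu_sx}E[f(x)]\,dx .$$

The function $f$ is Lipschitz, with $f(0)=W$. Consider a point $x>0$ at which it is differentiable. A maximizer $t<x$ forces $f'(x)=0$, and a maximizer $t>x$ forces $f'(x)=-\mu_c$. A maximizer $t=x$ is impossible, because a convex corner would then touch $f$ from below.

Thus $f'(x)=-\mu_c\mathbf 1_{F_x}$ for almost every $x$, where $F_x$ is the event that all maximizers exceed $x$. This is the event that the augmented system stays nonempty during $[-x,0]$. By the Mecke formula again, $\pi=\int_0^\infty\mu_se^{-\mu_sx}P(F_x)\,dx$. Integration by parts now yields
$$E[\mu(0)W]=\bar\mu\,\big(E[W]-r\pi\big).$$
Combining this with (11) proves (10). For exponential sizes, use $E[S^2]=2$ and $L=E[W]$. ∎

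### B. Limiting cases

Consider the Markovian model with $\rho$ and $r$ fixed. By Theorem 3, $\alpha$ is a nonincreasing function of the swarm size $\rho_s$.

*1. Small swarms.* As $\rho_s\to0$, we have $\alpha\to1$, in agreement with $\hat\alpha$.

*2. Large swarms.* As $\rho_s\to\infty$, we have $\alpha\to0$, but only slowly:
$$\alpha\ge\frac1{(1+\rho)(1+r+r\rho_s)} . \tag{12}$$

To see this, add a server during $[0,\ell]$. The last job before time $0$ arrives at time $-Y$, where $Y$ is exponential with rate $\lambda_c$. The system stays nonempty if the size of that job exceeds $C(-Y,\ell]+\mu_c\ell$. By Jensen's inequality,
$$\pi\ge E\,e^{-\bar\mu(Y+\ell)-\mu_c\ell}=\frac{\lambda_c}{\lambda_c+\bar\mu}\cdot\frac{\mu_s}{\mu_s+\mu_c+\bar\mu},$$
which is (12).

In contrast, $\hat\alpha$ decays exponentially in $\rho_s$. The approximation of [3] thus has the correct limit $L_1$, but it underestimates the excess $L-L_1$ by an unbounded factor.

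## V. Conclusion

When arrivals and capacity are independent sums of Poisson cluster and totally positive streams, any number of merged copies of a queue hold, on average, no more work in total than one copy does alone. The comparison holds at every step in size, in the increasing convex order, and it extends to scaled delay and to loss at a fixed buffer. For P2P queues it proves the monotonicity asserted in [3], and extends it to the backlog of work with general job sizes and server lifetimes.

Formula (10) identifies the weight $\alpha$ but does not evaluate it in closed form. Our proofs also use the independence of jobs and servers, so they leave open the case in which completed jobs become servers.
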